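\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,mathtools,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\Conv}{\operatorname{Conv}}

\begin{document}

\title{A Direct Proof That Summed Extreme Actions Are Vertices of the
Aggregated Flexibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fleet of flexible devices can deliver exactly those power profiles that lie
in the Minkowski sum of the devices' feasible sets. \"Ozt\"urk, Faulwasser,
Worthmann, Prei{\ss}inger, and Rheinberger approximate this sum by letting all
devices charge or discharge to their limits according to a common sign pattern.
Their main theorem says that every aggregate profile obtained in this way is a
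vertex of the sum. We replace its proof, which rests on two lemmas and two
propositions, by one paragraph that uses only the definitions. One of the two
original assumptions turns out to be unnecessary. The same paragraph also
yields vertices for fleets of storages with a minimum final state of charge.
\end{abstract}

\begin{IEEEkeywords}
energy storage, flexibility aggregation, Minkowski sum, extreme actions,
lexicographic optimization
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{n} aggregator that operates many batteries or shiftable loads
has to know which total power profiles they can realize. If each device is
described by a polytope, these profiles form a Minkowski sum, which is hard to
compute in general, cf.~\cite{tiwary}. Vertices of the sum that can be found
device by device are therefore valuable.

Results of this kind come from exact and from approximate aggregation methods.
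The exact methods exploit special structure, such as permutahedra for electric
vehicles \cite{mukhi1} and generalized polymatroids for lossless storages
\cite{mukhi2}. Among the approximate methods, that of \"Ozt\"urk et
al.~\cite{source} assigns to each device and each sign pattern a greedy profile,
called an extreme action. Their main result \cite[Thm.~1]{source} is that the
extreme actions of a common pattern add up to a vertex. Its proof shows that the
summed vectors are distinct (Lemma~1), that certain points lie outside the
Minkowski sum (Lemma~2), that the summed vectors are convex independent
(Proposition~1, by induction on the dimension), and that a segment of the sum
with one of them in its interior lies in their convex hull (Proposition~2). The
sequel \cite{sequel} treats more general storages and quotes the theorem without
a new proof. The subject is also covered by the thesis \cite{thesis}, whose
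proofs we have not examined.

Convex geometry offers two other routes to the theorem. One is to construct a
linear function that is uniquely maximized at the given point of every summand,
cf.~\cite{fukuda}. The other is to show that extreme actions are lexicographic
optima, that such optima are additive, and that they are extreme points. The
last fact is folklore; see \cite[Lem.~2.2]{bachtler} for an inductive proof and
\cite{gorokhovik} for the general relation between orders and faces. Our
argument rests on the classical idea behind it, which is to inspect the first
coordinate in which vectors differ. That idea also occurs in \cite{source}: in
Lemma~2 it is applied to the devices, and in Proposition~2 to the endpoints of a
segment.

This note makes two contributions. First, we observe that it suffices to choose
the first differing coordinate once, for all devices and both endpoints
together. The theorem then follows from a single equation. No auxiliary lemma,
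induction, case distinction, order relation, or supporting hyperplane is needed,
and neither is the first assumption of \cite{source}. Second, we apply the
argument to storages with a final energy constraint. For these, the correction
step in \cite[Thm.~2]{source} can return an infeasible profile, and we give a
replacement.

Section~\ref{sec:prelim} recalls the setting, and Section~\ref{sec:main}
contains the proof. Section~\ref{sec:storage} deals with the final energy
constraint and is not needed for the main theorem. Section~\ref{sec:concl}
concludes.

\medskip
\textbf{Notation}: There are $n$ devices, indexed by $i$, and $d$ periods,
indexed by $t$. For $x\in\mathbb{R}^d$ we write $x_{[t]}=(x_1,\ldots,x_t)$,
where $x_{[0]}$ is the empty vector, and
$\Proj^t(x)=(x_{[t]},\mathbf{0}_{d-t})$. Polytopes
$\mathcal{P}_1,\ldots,\mathcal{P}_n\subset\mathbb{R}^d$ have the Minkowski sum
$\mathcal{M}=\{\sum_i x_i : x_i\in\mathcal{P}_i\}$. A point $v\in\mathcal{M}$ is
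a vertex if $v=\lambda p+(1-\lambda)q$ with $p,q\in\mathcal{M}$ and
$\lambda\in(0,1)$ implies $p=q$. All references to \cite{source} are to its
arXiv text.

\section{Preliminaries}\label{sec:prelim}
The assumptions and the definition below are those of \cite{source}, written
more compactly. For $1\le t\le d$ and a history $u\in\mathbb{R}^{t-1}$, let
\begin{equation*}
  \mathcal{I}_i(u)\coloneqq
  \{\xi\in\mathbb{R} : (u,\xi,\mathbf{0}_{d-t})\in\mathcal{P}_i\}.
\end{equation*}
This compact set consists of the powers that device $i$ may choose after the
history $u$ if it is idle from then on.

\begin{assumption}[Required flexibility]\label{ass:flex}
The set $\mathcal{I}_i(u)$ contains a nonzero number whenever $u$ is the empty
vector or $0\in\mathcal{I}_i(u)$.
\end{assumption}

\begin{assumption}[Projection feasibility]\label{ass:proj}
The polytope $\mathcal{P}_i$ contains $\mathbf{0}_d$, and
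$\Proj^t(\mathcal{P}_i)\subseteq\mathcal{P}_i$ for $t=1,\ldots,d$.
\end{assumption}

\begin{definition}[Extreme actions]\label{def:y}
Let $\mathcal{P}_i$ satisfy Assumption~\ref{ass:proj}, and let
$j\in\{-1,1\}^d$. The extreme action $y_i^j\in\mathbb{R}^d$ is given, for
$t=1,\ldots,d$ in turn, by
\begin{equation}\label{eq:y}
  y^j_{i,t}\coloneqq
  j_t\max\{j_t\xi : \xi\in\mathcal{I}_i(y^j_{i,[t-1]})\}.
\end{equation}
\end{definition}

Each maximum exists because $\xi=0$ is admissible: for $t=1$ since
$\mathbf{0}_d\in\mathcal{P}_i$, and for $t>1$ by the preceding step. The last
step gives $y_i^j\in\mathcal{P}_i$, so
\begin{equation*}
  v^j\coloneqq\sum_{i=1}^n y_i^j\in\mathcal{M}.
\end{equation*}
The inner approximation of \cite{source} is the convex hull
$\mathcal{A}\coloneqq\Conv\{v^j : j\in\{-1,1\}^d\}\subseteq\mathcal{M}$.

\section{Main Results}\label{sec:main}
In the first period in which any device leaves its extreme action, all devices
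can deviate in only one direction, so their deviations cannot cancel. This
observation proves \cite[Thm.~1]{source}, even without
Assumption~\ref{ass:flex}.

\begin{theorem}[Summed extreme actions are vertices]\label{thm:main}
If $\mathcal{P}_1,\ldots,\mathcal{P}_n$ satisfy Assumption~\ref{ass:proj}, then
$v^j$ is a vertex of $\mathcal{M}$ for every $j\in\{-1,1\}^d$.
\end{theorem}

\begin{proof}
Let $v^j=\lambda\sum_i p_i+(1-\lambda)\sum_i q_i$ with
$p_i,q_i\in\mathcal{P}_i$ and $\lambda\in(0,1)$. It suffices to show that
$p_i=q_i=y_i^j$ for all $i$. Suppose not, and let $t$ be the earliest period in
which any of the $2n$ profiles $p_i,q_i$ differs from its extreme action
$y_i^j$. By Assumption~\ref{ass:proj},
\begin{equation*}
  (y^j_{i,[t-1]},p_{i,t},\mathbf{0}_{d-t})=\Proj^t(p_i)\in\mathcal{P}_i
\end{equation*}
for every $i$, so \eqref{eq:y} gives $j_tp_{i,t}\le j_ty^j_{i,t}$. Likewise,
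$j_tq_{i,t}\le j_ty^j_{i,t}$. Coordinate $t$ of the decomposition of $v^j$,
multiplied by $j_t$, reads
\begin{equation*}
  \sum_{i=1}^n\lambda\,
  \underbrace{j_t(y^j_{i,t}-p_{i,t})}_{\ge0}
  +\sum_{i=1}^n(1-\lambda)\,
  \underbrace{j_t(y^j_{i,t}-q_{i,t})}_{\ge0}=0.
\end{equation*}
Hence every term vanishes, contrary to the choice of $t$.
\end{proof}

In \cite{source}, the second and third of the following statements are steps
towards the theorem. Here they play no part in its proof, and we recover them
afterwards in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}
\item The only way to write $v^j=\sum_i p_i$ with $p_i\in\mathcal{P}_i$ is to
take $p_i=y_i^j$ for all $i$.
\item Every $v^j$ is a vertex of $\mathcal{A}$.
\item If at least one $\mathcal{P}_i$ satisfies Assumption~\ref{ass:flex}, then
the $2^d$ vertices $v^j$ are pairwise distinct.
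\end{enumerate}
\end{corollary}

For later use, note that the proof of Theorem~\ref{thm:main} works for any
points $y_i\in\mathcal{P}_i$ such that
\begin{equation}\label{eq:key}
  x\in\mathcal{P}_i,\quad x_{[t-1]}=y_{i,[t-1]}
  \quad\Longrightarrow\quad j_tx_t\le j_ty_{i,t}
\end{equation}
for all $i$ and $t$. Indeed, Assumption~\ref{ass:proj} and \eqref{eq:y} served
only to obtain this inequality for $x=p_i$ and $x=q_i$.

\section{Application to Energy Storage}\label{sec:storage}
The storage polytope $\mathcal{B}(S_f)$ of \cite{source} consists of all
$x\in\mathbb{R}^d$ whose state of charge (SoC), given by $S(0)=S_0$ and
$S(t)=\alpha S(t-1)+x_t\Delta t$, satisfies
\begin{equation*}
  \underline{x}\le x_t\le\overline{x},\quad
  \underline{S}\le S(t)\le\overline{S}\quad(1\le t\le d),\quad
  S(d)\ge S_f.
\end{equation*}
Here $\alpha\in(0,1]$, $\Delta t>0$, and
$S_0,S_f\in[\underline{S},\overline{S}]$. Assumption~\ref{ass:proj} can fail if
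$S_f>\underline{S}$. For this reason, \cite[Alg.~2]{source} starts from an
extreme action of $\mathcal{B}(\underline{S})$. If its final SoC is too low, the
powers in periods $d-1,d-2,\ldots$ are raised to $\overline{x}$ until a power
within the limits reaches $S_f$ in period $d$. According to
\cite[Lem.~3, Thm.~2]{source}, the outcome is a vertex of $\mathcal{B}(S_f)$,
provided that this set is nonempty and $\mathcal{B}(\underline{S})$ satisfies
both assumptions. As stated, this overlooks the upper SoC bound.

\begin{example}\label{ex}
Take $d=2$, $\alpha=\Delta t=1$, $[\underline{x},\overline{x}]=[-2,2]$,
$[\underline{S},\overline{S}]=[0,3]$, $S_0=2$, and $S_f=3$. Then
$\mathcal{B}(0)$ satisfies both assumptions, and $(1,0)\in\mathcal{B}(3)$. For
$j=(-1,-1)$ the extreme action is $(-2,0)$. Reaching $S_f$ would require
$x_2=3>\overline{x}$, so the algorithm sets $x_1=2$ and returns $(2,-1)$. This
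profile has $S(1)=4>\overline{S}$.
\end{example}

The later routine in \cite{sequel} caps the increase at the SoC bound and is not
affected by this example. Property \eqref{eq:key} suggests avoiding corrections
altogether. We first tighten the SoC bounds by the standard backward
reachability recursion, cf.~\cite{bertsekas}: put $L_d=S_f$,
$U_d=\overline{S}$, and, for $t=d,\ldots,1$,
\begin{equation}\label{eq:back}
\begin{aligned}
  L_{t-1}&\coloneqq\max\{\underline{S},(L_t-\overline{x}\Delta t)/\alpha\},\\
  U_{t-1}&\coloneqq\min\{\overline{S},(U_t-\underline{x}\Delta t)/\alpha\}.
\end{aligned}
\end{equation}
Then we move forward from $s_0=S_0$. For $t=1,\ldots,d$, let $z^j_t$ be the
right endpoint (if $j_t=1$) or the left endpoint (if $j_t=-1$) of
\begin{equation}\label{eq:forward}
  \mathcal{K}_t\coloneqq[\underline{x},\overline{x}]\cap
  \left[\frac{L_t-\alpha s_{t-1}}{\Delta t},
        \frac{U_t-\alpha s_{t-1}}{\Delta t}\right],
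\end{equation}
and set $s_t=\alpha s_{t-1}+z^j_t\Delta t$. This takes $O(d)$ arithmetic
operations. In Example~\ref{ex} it yields $z^j=(-1,2)$.

\begin{theorem}\label{thm:storage}
Let $\mathcal{P}_1,\ldots,\mathcal{P}_n$ be nonempty storage polytopes, each
with its own parameters, and let $j\in\{-1,1\}^d$. Then the profiles $z_i^j$
given by \eqref{eq:back} and \eqref{eq:forward} are well defined, and
$\sum_i z_i^j$ is a vertex of $\mathcal{M}$.
\end{theorem}

Appendix~\ref{app:storage} contains the proof. The case $n=1$ shows that each
$z_i^j$ is also a vertex of its own polytope.

\section{Conclusions}\label{sec:concl}
Summed extreme actions are vertices because the earliest deviations from them
all have the same sign. This proves the main theorem of \cite{source} in one
paragraph and under projection feasibility alone. Required flexibility is only
used to make the $2^d$ vertices distinct. Once the SoC bounds are tightened, the
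same argument covers storages with a final energy constraint.

\appendices
\section{Proof of Corollary~\ref{cor}}\label{app:cor}
\begin{proof}
1) Take $q_i=p_i$ in the proof of Theorem~\ref{thm:main}.

2) The point $v^j$ is a vertex of $\mathcal{M}$ and lies in
$\mathcal{A}\subseteq\mathcal{M}$.

3) Let $t$ be the first index at which two patterns $j$ and $k$ differ, say
$j_t=1$ and $k_t=-1$. By \eqref{eq:y}, the profiles $y_i^j$ and $y_i^k$ have the
same history $u_i\in\mathbb{R}^{t-1}$, so
\begin{equation*}
  v^j_t-v^k_t=\sum_{i=1}^n
  \bigl(\max\mathcal{I}_i(u_i)-\min\mathcal{I}_i(u_i)\bigr).
\end{equation*}
Every $\mathcal{I}_i(u_i)$ contains $0$, and by Assumption~\ref{ass:flex} at
least one of them also contains a nonzero number. Thus $v^j_t>v^k_t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:storage}}\label{app:storage}
\begin{proof}
Fix a device and omit its index. It suffices to show that $z^j$ is well defined,
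is feasible, and has property \eqref{eq:key}.

Every feasible profile $x$ satisfies
\begin{equation}\label{eq:tube}
  S(t)\in[L_t,U_t],\qquad t=0,\ldots,d.
\end{equation}
This is clear for $t=d$. It passes from $t$ to $t-1$ by \eqref{eq:back}, since
$S(t-1)=(S(t)-x_t\Delta t)/\alpha$ with $x_t\in[\underline{x},\overline{x}]$,
and $S(t-1)\in[\underline{S},\overline{S}]$. As a feasible profile exists, we
have $\underline{x}\le\overline{x}$, $L_t\le U_t$ for all $t$, and
$s_0\in[L_0,U_0]$.

If $s_{t-1}\in[L_{t-1},U_{t-1}]$, then \eqref{eq:back} gives
\begin{equation*}
  L_t-\alpha s_{t-1}\le\overline{x}\Delta t,\qquad
  U_t-\alpha s_{t-1}\ge\underline{x}\Delta t.
\end{equation*}
So the two nonempty intervals in \eqref{eq:forward} meet, $z^j_t$ is defined,
and $s_t\in[L_t,U_t]$. By induction this holds for every $t$. Since
$[L_t,U_t]\subseteq[\underline{S},\overline{S}]$ and $L_d=S_f$, the profile
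$z^j$ is feasible.

Finally, let $x$ be feasible with $x_{[t-1]}=z^j_{[t-1]}$. Then
$S(t-1)=s_{t-1}$, and \eqref{eq:tube} yields $x_t\in\mathcal{K}_t$. The choice
of the endpoint gives $j_tx_t\le j_tz^j_t$, which is \eqref{eq:key}.
\end{proof}

\end{document}
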